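# STABLE HOMOTOPY OF APPROXIMATE SOLUTION SETS TO SEPARATELY CONCAVE SYMMETRIC VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider set-valued symmetric vector equilibrium problems on compact convex sets whose data are cone-concave in each player's variable separately, rather than jointly. We keep the usual diagonal, cone-convexity and lower semicontinuity conditions, and measure tolerances in units of a lower bound for the data. Let $S_\varepsilon$ be the set of $\varepsilon$-solutions, let $0\le\delta<1/2$, and put $\delta^+=1/(4(1-\delta))$. We prove that a map between compact polyhedra factors up to homotopy through the inclusion $S_\delta\subset S_{\delta^+}$ of some such problem if and only if it is stably null-homotopic. For $\delta\le\varepsilon<\delta^+$, every map factors in this way through some inclusion $S_\delta\subset S_\varepsilon$. In particular, there is a finite-dimensional trilinear problem with a loop of exact solutions which, for some $\varepsilon>1/4$, bounds in $S_\varepsilon$ but cannot be contracted there.

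## 1. INTRODUCTION

The equilibrium problem of Blum and Oettli [3] gives a common form to optimization problems, variational inequalities and noncooperative games. Its symmetric vector version, studied by Fu [14], couples two vector equilibrium problems and covers two-person games with vector payoffs.

The topology of the solution sets has mostly been studied by scalarization. Gong [15] and Chen, Gong and Yuan [6] proved connectedness theorems for vector equilibrium problems, and Han and Huang [16] treated approximate solutions. Zhong, Huang and Wong [22] proved that the solution set of the set-valued symmetric problem is connected when, among other conditions, the data are cone-concave jointly in the variables of the two players. Farajzadeh [12] later studied convexity of this set.

Equilibrium sets of games can be much more complicated. Datta [8] and Balkenborg and Vermeulen [2] proved universality theorems for exact equilibria of games with three or more players. Milionis et al. [20] gave a bimatrix game whose $\varepsilon$-equilibria form a homotopy circle for small $\varepsilon$, with numerical evidence up to $\varepsilon=0.09$. Soleymani et al. [21] found similar cycles of approximate first-order equilibria in quadratic games, again for small tolerances.

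Remark 2.2 of [22] notes that joint concavity implies concavity in each player's variable separately. This distinction separates the two lines of work. Every bimatrix game has the separate property, whereas it has the joint property only if the players do not interact (Remark 2.1 below). Under separate concavity the solution set may be disconnected or have holes. We therefore ask: *which topological features of the solution set does separate concavity force to disappear when the tolerance is relaxed?* We know of no earlier treatment of this question.

We work on compact convex sets under conditions (H1)–(H5) of Section 2. Let $0\le\delta<1/2$ and $\delta^+=1/(4(1-\delta))$. We determine which maps between compact polyhedra can factor, up to homotopy, through $S_\delta\subset S_\varepsilon$ for $\delta\le\varepsilon\le\delta^+$. For $\varepsilon<\delta^+$ all maps can, already for bimatrix games (Theorem 4.1). For $\varepsilon=\delta^+$ exactly the stably null-homotopic maps can (Theorem 4.2, the main result). Thus at this tolerance all stable invariants vanish, while fundamental groups and unstable homotopy classes of spheres may survive. The examples at $\delta^+$ are scalar trilinear problems on simplices. We do not classify the maps that occur for $\varepsilon>\delta^+$.

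## 2. PRELIMINARIES

Let $X,E,Y,Z$ be real locally convex Hausdorff spaces, with $Y$ and $Z$ nonzero. Let $A\subset X$ and $B\subset E$ be nonempty compact convex sets. Let $C\subset Y$ and $P\subset Z$ be closed convex pointed cones, and fix $e\in\operatorname{int}C$ and $d\in\operatorname{int}P$. Let $F:A\times B\times A\to2^Y$ and $G:A\times B\times B\to2^Z$ have nonempty values. For $\varepsilon\ge0$, let $S_\varepsilon$ be the set of $(x,y)\in A\times B$ such that

$$
\begin{cases}
(F(x,y,u)+\varepsilon e)\cap(-\operatorname{int}C)=\emptyset, & \forall u\in A,\\
(G(x,y,v)+\varepsilon d)\cap(-\operatorname{int}P)=\emptyset, & \forall v\in B.
\end{cases}
$$

Then $S_0$ is the solution set studied in [22]. For $0\le\delta<1/2$ we write $\delta^+=1/(4(1-\delta))$, so that $\delta<\delta^+<1/2$.

**Definition 2.1.** A set-valued mapping $T$ from a convex set to $Y$ is *$C$-convex* if
$$tT(z_1)+(1-t)T(z_2)\subset T(tz_1+(1-t)z_2)+C$$
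for all $z_1,z_2$ and $t\in[0,1]$. It is *$C$-concave* if, for the same arguments,
$$T(tz_1+(1-t)z_2)\subset tT(z_1)+(1-t)T(z_2)+C.$$

**Definition 2.2.** The problem is *admissible* if, for all $x,u\in A$ and $y,v\in B$:

- (H1) $F(x,y,x)\subset C$ and $G(x,y,y)\subset P$;
- (H2) $F(x,y,\cdot)$ is $C$-convex and $G(x,y,\cdot)$ is $P$-convex;
- (H3) $F(\cdot,y,u)$ and $F(x,\cdot,u)$ are $C$-concave, and $G(\cdot,y,v)$ and $G(x,\cdot,v)$ are $P$-concave;
- (H4) $F(\cdot,\cdot,u)$ and $G(\cdot,\cdot,v)$ are lower semicontinuous;
- (H5) $F(x,y,u)\subset-e+C$ and $G(x,y,v)\subset-d+P$.

If $F$ and $G$ have bounded ranges, as in [22], then (H5) holds after $e$ and $d$ are multiplied by a large constant. In that case it only fixes the unit of tolerance.

**Remark 2.1.** (i) Let $A=B$ be the simplex of probability vectors on a finite set, and let $Y=Z=\mathbb R$, $C=P=\mathbb R_+$, $e=d=1$. Let $M^1(y)$ and $M^2(x)$ be skew-symmetric matrices with entries in $[-1,1]$, depending affinely on $y$ and $x$. Put
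$$F(x,y,u)=-x^TM^1(y)u,\qquad G(x,y,v)=-y^TM^2(x)v.$$
We call this a *trilinear problem*. It is admissible, and $S_\varepsilon=\{r_1\le\varepsilon,\ r_2\le\varepsilon\}$, where
$$r_1=\max_k\sum_i x_iM^1_{ik}(y),\qquad r_2=\max_k\sum_i y_iM^2_{ik}(x).\tag{2.1}$$
The entry $M^\nu_{ik}$ is the gain of player $\nu$ on switching from $i$ to $k$. These are games with possibly nontransitive preferences, of the type considered by Fishburn and Rosenthal [13].

(ii) Suppose $M^1_{ik}(y)=(Ry)_k-(Ry)_i$ for a matrix $R$ with entries in $[0,1]$, and similarly for $M^2$. Then $S_\varepsilon$ is the set of $\varepsilon$-Nash equilibria of a bimatrix game. Here joint concavity of $F$ in $(x,y)$ forces $\xi^TR\zeta=0$ for all vectors $\xi,\zeta$ with coordinate sum zero. Hence $R_{ik}=\alpha_i+\beta_k$, and the first player's best replies do not depend on $y$.

Maps between topological spaces are understood to be continuous, and polyhedra to be nonempty. Write $\mathbb S^m=\mathbb R^m\cup\{\infty\}$ and $\Sigma^mK_+=(K\times\mathbb S^m)/(K\times\{\infty\})$. A map $\phi:K\to L$ induces the pointed map $\Sigma^m\phi_+[p,w]=[\phi(p),w]$.

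**Definition 2.3.** A map $\phi:K\to L$ is *stably null-homotopic* if $\Sigma^m\phi_+$ is pointed homotopic to $\Sigma^mc_+$ for some $m\ge1$ and some constant map $c:K\to L$.

This property is preserved by homotopy and by composition on either side. It implies that $\phi$ induces zero on reduced homology. For compact polyhedra, the splitting $\Sigma K_+\simeq\Sigma K\vee\mathbb S^1$ shows that it has its usual meaning: some iterated suspension of $\phi$ is null-homotopic.

**Definition 2.4.** Let $0\le\delta\le\varepsilon$. A problem *realizes* a map $\phi:K\to L$ of compact polyhedra *at $(\delta,\varepsilon)$* if there are maps $j:K\to S_\delta$ and $h:S_\varepsilon\to L$ with $h\circ j\simeq\phi$.

A compact polyhedron is a neighborhood retract in Euclidean space. By Tietze's theorem, a map into it from a closed subset of a compact Hausdorff space therefore extends to a neighborhood. We use this several times.

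Let $C^*$ and $P^*$ be the dual cones. Give
$$\Lambda_1=\{f\in C^*:f(e)=1\},\qquad \Lambda_2=\{g\in P^*:g(d)=1\}$$
their weak* topologies. Each $f\in\Lambda_1$ satisfies $|f|\le1$ on the neighborhood $(e-C)\cap(C-e)$ of zero. So the nonempty convex set $\Lambda_1$ is equicontinuous and compact, and evaluation is jointly continuous on $\Lambda_1\times Y$. The same holds for $\Lambda_2$. Extending (2.1), define
$$r_1(f,x,y)=-\inf f(F(x,y,A)),\qquad r_2(g,x,y)=-\inf g(G(x,y,B)).$$

**Lemma 2.1.** *For an admissible problem:*

(i) *$r_1$ and $r_2$ are at most $1$, jointly lower semicontinuous, and convex in each of their three variables;*

(ii) *for each $(f,y)$ there is $x$ with $r_1(f,x,y)\le0$, and for each $(g,x)$ there is $y$ with $r_2(g,x,y)\le0$;*

(iii) *$(x,y)\in S_\varepsilon$ if and only if $r_1(f,x,y)\le\varepsilon$ and $r_2(g,x,y)\le\varepsilon$ for some $(f,g)\in\Lambda_1\times\Lambda_2$. In particular, $S_\varepsilon$ is compact.*

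*Proof.* We treat $F$. Put $\psi(f,x,y,u)=-\inf f(F(x,y,u))$, so that $r_1=\sup_u\psi$. Then $\psi\le1$ by (H5). It is convex in $f$ as a supremum of linear functions, and convex in $x$ and in $y$ by (H3). Condition (H4) and joint continuity of evaluation make it lower semicontinuous in $(f,x,y)$. This gives (i).

By (H2), $\psi$ is concave in $u$, and by (H1), $\psi(f,x,y,x)\le0$. Together with lower semicontinuity in $x$, these are the hypotheses of Fan's minimax inequality [11] on $A$. It yields $x$ with $\psi(f,x,y,u)\le0$ for all $u$, which is (ii).

Part (iii) is the scalarization of [22, Lemma 2.1]. The set $F(x,y,A)+\varepsilon e+C$ is convex by (H2). It misses $-\operatorname{int}C$ exactly when $F(x,y,A)+\varepsilon e$ does. By separation, this happens exactly when some nonzero $f\in C^*$ is nonnegative on it, and we may normalize $f(e)=1$. Finally, $S_\varepsilon$ is compact as the projection of a compact set. ∎

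The next lemma is a standard form of Cellina's approximation theorem [5].

**Lemma 2.2.** *Let $T$ be a compact Hausdorff space and $D$ a compact convex subset of a locally convex Hausdorff space. Let $\Gamma\subset T\times D$ be closed, with nonempty convex sections $\Gamma(s)$. Then every neighborhood $N$ of $\Gamma$ contains the graph of a map from $T$ into the convex hull of a finite subset of $D$.*

*Proof.* By compactness, each $s$ has an open neighborhood $O_s$ and an associated convex set $V_s$, open in $D$, such that $O_s\times V_s\subset N$ and $\Gamma(s')\subset V_s$ for $s'\in O_s$. By star refinement, choose a finite partition of unity $\{\lambda_k\}$ such that the supports containing any given point all lie in a single $O_s$. Pick $s_k\in\operatorname{supp}\lambda_k$ and $w_k\in\Gamma(s_k)$. Then the graph of $\sum_k\lambda_kw_k$ lies in $N$. ∎

We also need to express a stable null-homotopy as a fixed point problem. The idea comes from Dold's description of stable cohomotopy by fixed points [9].

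**Lemma 2.3.** *Let $\phi:K\to L$ be a stably null-homotopic map of compact polyhedra. Then there are a closed Euclidean ball $W$, a map $\Phi:\Xi=K\times[0,1]\times W\to W$, an open set $O\subset\Xi$ containing*
$$\operatorname{Fix}\Phi=\{(p,\tau,w):\Phi(p,\tau,w)=w\}\quad\text{and}\quad K\times\{0,1\}\times W,$$
*a point $l_0\in L$, and a map $\ell:O\to L$ such that*
$$\ell(p,0,w)=\phi(p),\qquad \ell(p,1,w)=l_0.\tag{2.2}$$

*Proof.* Let $H_\tau$ be a pointed homotopy from $\Sigma^m\phi_+$ to $\Sigma^mc_+$, where $c\equiv l_0$. Let $V_\tau(p,\theta)$ be the image of $H_\tau[p,\theta]$ under the projection $\Sigma^mL_+\to\mathbb S^m$. Then $V_0(p,\theta)=\theta$.

Regard $\mathbb S^m$ as the unit sphere of $\mathbb R^{m+1}$, and fix a point $o\ne\infty$ on it. Put $\chi(s)=\min\{1,\max\{2-s,0\}\}$. For $s\ge0$ and $\theta\in\mathbb S^m$, define
$$\Phi(p,\tau,s\theta)=s\theta-sV_{\tau\chi(s)}(p,\theta)+o.$$
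This is continuous, also at $s=0$. It equals $o$ for $s\ge2$, so $|\Phi|\le5$ everywhere. Let $W$ be the closed ball of radius $5$ about the origin.

The fixed point equation is $sV_{\tau\chi(s)}(p,\theta)=o$, which means $s=1$ and $V_\tau(p,\theta)=o$. On $\operatorname{Fix}\Phi$ we can therefore write $H_\tau[p,w]=[\ell(p,\tau,w),o]$. This defines a map $\ell$ consistent with (2.2). Extend it to $K\times\{0,1\}\times W$ by (2.2), and then to an open neighborhood $O$. ∎

## 3. STABLE NULL-HOMOTOPY OF THE INCLUSION OF SOLUTION SETS

This section establishes the restriction that separate concavity places on the sets $S_\varepsilon$.

**Theorem 3.1.** *Suppose that the problem is admissible and $0\le\delta<1/2$. Then $S_\delta$ is nonempty and compact. For every open set $U\subset A\times B$ containing $S_{\delta^+}$, the inclusion $i:S_\delta\to U$ is stably null-homotopic.*

*Proof.* Put $D=A\times B$ and $\Lambda=\Lambda_1\times\Lambda_2$, and write $\omega=(f,g)$. Define
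$$\Gamma_1=\{(p,\omega)\in S_\delta\times\Lambda:\ r_1(f,p)\le\delta,\ r_2(g,p)\le\delta\},$$
$$\Gamma_2=\{(\omega,(x,y),(u,v))\in\Lambda\times D\times D:\ r_1(f,u,y)\le0,\ r_2(g,x,v)\le0\}.$$
By Lemma 2.1 these sets are closed, with nonempty convex sections over $S_\delta$ and $\Lambda\times D$, respectively. Fix $\omega^*\in\Lambda$. The Kakutani–Fan–Glicksberg theorem gives $z$ with $(\omega^*,z,z)\in\Gamma_2$. Thus $\emptyset\ne S_0\subset S_\delta$.

For $p\in S_\delta$, $\omega\in\Lambda$, $\tau\in[0,2]$ and $w\in D$, put
$$t=\min\{\tau,1\},\qquad z=(1-t)p+tw,\qquad \omega_\tau=\omega+(\tau-t)(\omega^*-\omega).$$
We first show that
$$(p,\omega)\in\Gamma_1\ \text{ and }\ (\omega_\tau,z,w)\in\Gamma_2\quad\Longrightarrow\quad z\in S_{\delta^+}.\tag{3.1}$$
If $\tau\ge1$, then $z=w\in S_0$. If $\tau\le1$, then $\omega_\tau=\omega$. Write $p=(x_0,y_0)$, $w=(u,v)$ and $z=(x,y)$. Convexity in $x$ and then in $y$ gives
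$$
\begin{aligned}
r_1(f,x,y)&\le(1-t)\,r_1(f,x_0,y)+t\,r_1(f,u,y)\\
&\le(1-t)\big[(1-t)\,r_1(f,x_0,y_0)+t\,r_1(f,x_0,v)\big]\\
&\le(1-t)\big[(1-t)\delta+t\big]\\
&=(1-t)-(1-\delta)(1-t)^2\le\delta^+.
\end{aligned}
$$
The estimate for $r_2$ is symmetric, and (3.1) follows.

Next we pass to single-valued maps. For closed neighborhoods $N_1$ of $\Gamma_1$ and $N_2$ of $\Gamma_2$, consider the set of $(p,\omega,\tau,w)$ with
$$(p,\omega)\in N_1,\qquad(\omega_\tau,z,w)\in N_2,\qquad z\notin U.$$
These compact sets are directed downward, and their intersection is empty by (3.1). Hence one of them is empty. For this choice of $N_1,N_2$, Lemma 2.2 gives maps $\omega:S_\delta\to\Lambda$ and $\beta:\Lambda\times D\to Q$ with graphs in $N_1$ and $N_2$, where $Q\subset D$ is a polytope.

Identify $Q$ affinely with a polytope in $\mathbb R^m$, $m\ge1$, and let $\pi:\mathbb R^m\to Q$ be a retraction. On $S_\delta\times[0,2]\times\mathbb R^m$ define
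$$z(p,\tau,w)=(1-t)p+t\pi(w),\qquad V(p,\tau,w)=w-\beta\big(\omega(p)_\tau,\,z(p,\tau,w)\big).$$
If $V=0$, then $w\in Q$, and so $z\in U$ by the choice of $N_1,N_2$. The set $\{|V|\le1\}$ is compact. Hence there is $\alpha\in(0,1]$ such that $|V|\le\alpha$ implies $z\in U$.

Finally, define $q:\mathbb S^m\to\mathbb S^m$ by $q(v)=v/(1-|v|/\alpha)$ for $|v|<\alpha$ and $q(v)=\infty$ otherwise. It is pointed homotopic to the identity. Define $H_\tau:\Sigma^m(S_\delta)_+\to\Sigma^mU_+$ by
$$H_\tau[p,w]=[\,z(p,\tau,w),\ q(V(p,\tau,w))\,]\quad\text{if }|V(p,\tau,w)|\le\alpha,$$
and let $H_\tau[p,w]$ be the base point if $|V|\ge\alpha$ or $w=\infty$. The two formulas are given on closed sets and agree on the overlap, so $H$ is a pointed homotopy.

We have $H_0[p,w]=[p,q(w-\beta(\omega(p),p))]$. Shrinking the translation to zero and deforming $q$ to the identity gives $H_0\simeq\Sigma^mi_+$. On the other hand, $H_2[p,w]$ does not depend on $p$. So for a constant map $c:S_\delta\to S_\delta$,
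$$\Sigma^mi_+\simeq H_2=H_2\circ\Sigma^mc_+\simeq\Sigma^m(i\circ c)_+.\qquad∎$$

**Corollary 3.1.** *Suppose that the problem is admissible and $0\le\delta<1/2$.*

(i) *If $\varepsilon\ge\delta^+$, every map from $S_\varepsilon$ to a compact polyhedron is stably null-homotopic on $S_\delta$.*

(ii) *If $F$ and $G$ are single-valued and continuous and $\varepsilon>\delta^+$, the inclusion $S_\delta\subset S_\varepsilon$ is stably null-homotopic. It therefore induces zero on all reduced singular homology groups.*

*Proof.* For (i), extend the map to an open neighborhood $U$ of $S_\varepsilon$ and apply Theorem 3.1. In (ii), $r_1$ and $r_2$ are continuous, so $S_\varepsilon$ contains an open neighborhood of $S_{\delta^+}$. ∎

**Remark 3.1.** For a game, the points $w$ in (3.1) with $\tau\le1$ are those of Harsanyi's linear tracing procedure [17] with prior $p$. We follow the beliefs $z$ rather than the replies $w$. The estimate for $r_1$ resembles Conitzer's estimate for fictitious play [7]. The map $H_\tau$ is a form of Dold's fixed point transfer [10], which takes the place of Browder's continuation theorem [4] when $p$ varies.

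The following example shows that the connectedness theorem of [22] fails under separate concavity.

**Example 3.1.** Let $A=B=[0,1]$, $C=P=\mathbb R_+$, $e=d=1$, and
$$F(x,y,u)=(u-x)(1-y),\qquad G(x,y,v)=(v-y)(1-x).$$
The problem is admissible, with $r_1=x(1-y)$ and $r_2=y(1-x)$. Hence $S_0=\{(0,0),(1,1)\}$. The line $x+y=1$ misses $S_\varepsilon$ for $\varepsilon<1/4$ and meets $S_{1/4}$ in one point.

## 4. REALIZATION OF MAPS BY SOLUTION SETS

We now show that Theorem 3.1 is the only obstruction to realization for $\varepsilon\le\delta^+$. The plan is to replace one solution in Example 3.1 by a polyhedron $K$, and then to insert the fixed point problem of Lemma 2.3 into the narrow passage between the two solutions.

Fix $0\le\delta<1/2$, and put
$$\kappa=1-\delta,\qquad b^*=\frac1{2\kappa}=2\delta^+\in[1/2,1).$$
Let $K$ be a compact polyhedron in a Euclidean space and $n$ a positive integer. Choose a finite set $I\subset K$ such that the open balls of radius $1/(2n)$ about its points cover $K$. For $p,q\in I$, write $p\sim q$ if $|p-q|\le1/n$.

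Let $J$ be a nonempty finite set, and let $A=B$ be the simplex on $I\sqcup J$. For $(x,y)\in A\times B$ and $p\in I$, put
$$a=\sum_{q\in I}x_q,\qquad b=\sum_{q\in I}y_q,\qquad y[p]=\sum_{q\sim p}y_q,$$
$$\gamma=\sum_{p\in I}x_p\,y[p]=\sum_{p\in I}y_p\,x[p]\le ab.$$
Define costs in $[0,1]$ by $c_p(y)=1-\kappa\,y[p]$ for $p\in I$ and $c_\xi(y)=0$ for $\xi\in J$. We consider trilinear problems with
$$M^1_{ik}(y)=c_i(y)-c_k(y),\qquad M^2_{ik}(x)=c_i(x)-c_k(x)\qquad\text{for }(i,k)\notin J\times J.\tag{4.1}$$
The $J\times J$ blocks will be chosen later. Put
$$\rho_1=\max_{\zeta\in J}\sum_{\xi\in J}x_\xi M^1_{\xi\zeta}(y),\qquad \rho_2=\max_{\zeta\in J}\sum_{\xi\in J}y_\xi M^2_{\xi\zeta}(x).$$
By skew-symmetry, $\sum_{\xi,\zeta\in J}x_\xi M^1_{\xi\zeta}x_\zeta=0$. Hence $\rho_1\ge0$, and likewise $\rho_2\ge0$. Taking $k\in J$ in (2.1) gives
$$r_1\ge a-\kappa\gamma+\rho_1,\qquad r_2\ge b-\kappa\gamma+\rho_2.\tag{4.2}$$

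**Lemma 4.1.** *Let $\Omega=\{(x,y):\gamma>ab/2\}$. For all sufficiently large $n$, depending only on $K$, every trilinear problem satisfying (4.1) has the following properties.*

(i) *On $S_\varepsilon$,*
$$\kappa(ab-\gamma)+\kappa b\,\rho_1+(1-\kappa b)\rho_2\le\varepsilon-\delta^++\kappa(b-b^*)^2.\tag{4.3}$$

(ii) *$S_{\delta^+}\cap\{b\ge b^*\}\subset\Omega$.*

(iii) *There is a map $\mu:\Omega\to K$ such that $|\mu(x,y)-p|\le\theta_n$ whenever $y[p]>b/2$. Here $\theta_n$ depends only on $K$ and $n$, and $\theta_n\to0$.*

(iv) *There is a map $j:K\to S_\delta\cap\{b=1\}$ with $\mu\circ j\simeq\operatorname{id}_K$.*

*Proof.* (i) Add the inequalities (4.2) with weights $\kappa b$ and $1-\kappa b$. This gives
$$\varepsilon\ge b-\kappa b^2+\kappa(ab-\gamma)+\kappa b\,\rho_1+(1-\kappa b)\rho_2.$$
Now use $b-\kappa b^2=\delta^+-\kappa(b-b^*)^2$.

(ii) Suppose $b\ge b^*$ and $\gamma\le ab/2$, and put $s=\max\{a,b\}$. The function $s-\kappa s^2/2$ is increasing on $[0,1]$. So (4.2) gives
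$$\max\{r_1,r_2\}\ge s-\kappa s^2/2\ge b^*-\kappa(b^*)^2/2=\tfrac32\delta^+>\delta^+.$$

(iii) Let $\pi$ retract a neighborhood of $K$ onto $K$. Take $n$ so large that this neighborhood contains all points within $3/n$ of $K$. On $\Omega$, the numbers $\lambda_p=\max\{y[p]-b/2,0\}$ are not all zero. If $\lambda_p,\lambda_{p'}>0$, then $y[p]+y[p']>b$. Hence some $q$ satisfies $p\sim q\sim p'$, and $|p-p'|\le2/n$. The point
$$\bar p=\sum_{p\in I}\lambda_p\,p\Big/\sum_{p\in I}\lambda_p$$
is therefore within $2/n$ of every $p$ with $\lambda_p>0$. Put $\mu=\pi(\bar p)$ and
$$\theta_n=\sup\{|\pi(v)-p|:p\in K,\ |v-p|\le2/n\}.$$
Then $\theta_n\to0$ by uniform continuity of $\pi$ near $K$.

(iv) Let $(x_p(k))_{p\in I}$ be a partition of unity on $K$ subordinate to the chosen balls. Extend it by zero on $J$, and put $j(k)=(x(k),x(k))$. Any two points of the support of $x(k)$ are related by $\sim$, so each has cost $\delta$. All costs are nonnegative, hence $j(k)\in S_\delta$. Also $a=b=\gamma=1$ at $j(k)$, and $|\bar p-k|\le3/n$. Applying $\pi$ to the segment from $k$ to $\bar p$ gives the homotopy. ∎

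**Theorem 4.1.** *Let $0\le\delta<1/2$. For every map $\phi:K\to L$ of compact polyhedra, there is a symmetric bimatrix game with payoffs in $[0,1]$ which realizes $\phi$ at $(\delta,\varepsilon)$ for all $\varepsilon\in[\delta,\delta^+)$.*

*Proof.* Let $J$ be a single point and $n$ large. Then (4.1) defines the symmetric bimatrix game with payoffs $1-c_i$. The left side of (4.3) is nonnegative, so $b\ne b^*$ on $S_\varepsilon$. Let $h=\phi\circ\mu$ on $S_\varepsilon\cap\{b>b^*\}$, and let $h$ be constant on $S_\varepsilon\cap\{b<b^*\}$. Then $h$ is continuous and $h\circ j=\phi\circ\mu\circ j\simeq\phi$. ∎

**Theorem 4.2.** *Let $0\le\delta<1/2$, and let $\phi:K\to L$ be a map of compact polyhedra. The following conditions are equivalent:*

(i) *some admissible problem realizes $\phi$ at $(\delta,\delta^+)$;*

(ii) *$\phi$ is stably null-homotopic;*

(iii) *there are a trilinear problem and a number $\varepsilon_0>\delta^+$, both depending on $\phi$ and $\delta$, such that the problem realizes $\phi$ at $(\delta,\varepsilon)$ for all $\varepsilon\in[\delta,\varepsilon_0]$.*

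*Proof.* Condition (iii) implies (i), and (i) implies (ii) by Corollary 3.1(i). Assume (ii), and take $W,\Xi,\Phi,O,\ell,l_0$ from Lemma 2.3.

We first define a problem for each $n$. Let $J$ be a finite $1/n$-net in the compact Euclidean set $\Xi=K\times[0,1]\times W$. Define affine maps into the ambient space of $\Xi$ by
$$T^1(y)=\Big(\frac1{b^*}\sum_{q\in I}y_q\,q,\ \ n(b^*-b),\ \ \frac1{1-b^*}\sum_{\xi\in J}y_\xi\,\Phi(\xi)\Big),\qquad T^2(x)=\frac1{1-b^*}\sum_{\xi\in J}x_\xi\,\xi.$$
For $\xi,\zeta\in J$ and $\nu=1,2$, put
$$M^\nu_{\xi\zeta}=\frac\eta n\big(|\xi-T^\nu|^2-|\zeta-T^\nu|^2\big)=\frac\eta n\big(|\xi|^2-|\zeta|^2-2\langle\xi-\zeta,T^\nu\rangle\big).$$
These blocks are skew-symmetric and affine in $y$ and $x$, respectively. Since $\Xi$ is bounded and $|T^\nu|=O(n)$ uniformly, we can fix $\eta>0$, independent of $n$, so that all entries lie in $[-1,1]$. Together with (4.1), this defines a trilinear problem, for which
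$$
\begin{aligned}
\sum_{\xi\in J}x_\xi|\xi-T^1|^2&=\frac n\eta\,\rho_1+(1-a)\operatorname{dist}(T^1,J)^2,\\
\sum_{\xi\in J}y_\xi|\xi-T^2|^2&=\frac n\eta\,\rho_2+(1-b)\operatorname{dist}(T^2,J)^2.
\end{aligned}\tag{4.4}
$$

Next consider the layer
$$\Pi_n=S_{\delta^+}\cap\{b^*-1/n\le b\le b^*\}.$$
On $\Pi_n\cap\Omega$ define the map
$$\sigma(x,y)=\Big(\mu(x,y),\ \ n(b^*-b),\ \ \frac1{1-b}\sum_{\xi\in J}y_\xi\,\Phi(\xi)\Big)\in\Xi.$$
We claim that
$$\Pi_n\subset\Omega\quad\text{and}\quad\sigma(\Pi_n)\subset O\qquad\text{for all large }n.\tag{4.5}$$
Suppose not. For infinitely many $n$, choose a point $(x,y)\in\Pi_n$ violating (4.5). All limits below are taken along this sequence.

We have $b\to b^*$ and $\kappa b\to1/2$. The right side of (4.3), with $\varepsilon=\delta^+$, is at most $\kappa/n^2$. Hence
$$ab-\gamma\to0,\qquad n\rho_1\to0,\qquad n\rho_2\to0.\tag{4.6}$$
By (4.2) and $\gamma\le ab$,
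$$a(1-\kappa b)\le\delta^+,\qquad b(1-\kappa a)\le\delta^+.$$
The first inequality gives $\limsup a\le b^*$, and the second gives $\liminf a\ge b^*$. So $a\to b^*$, and (4.6) shows that $(x,y)\in\Omega$ for large $n$.

Choose $p\in I$ maximizing $y[p]$. Then $y[p]\ge\gamma/a$, so $b-y[p]\to0$. Lemma 4.1(iii) gives $|\mu(x,y)-p|\to0$. Moreover,
$$\Big|\sum_{q\in I}y_q\,q-b\,p\Big|\le\frac1n+(b-y[p])\operatorname{diam}K\to0.$$
It follows that $|T^1(y)-\sigma(x,y)|\to0$. Passing to a subsequence, we may assume that both converge to a point $\sigma_\infty=(p_\infty,\tau_\infty,w_\infty)\in\Xi$.

Now $\operatorname{dist}(T^1,J)\to0$, so (4.4) and (4.6) give
$$\sum_{\xi\in J}x_\xi|\xi-\sigma_\infty|^2\to0.$$
Since $\sum_{\xi\in J}x_\xi=1-a\to1-b^*>0$, we obtain $T^2(x)\to\sigma_\infty$. The second line of (4.4) then gives
$$\sum_{\xi\in J}y_\xi|\xi-\sigma_\infty|^2\to0.$$
As $\Phi$ is continuous and bounded, the last component of $\sigma(x,y)$ tends to $\Phi(\sigma_\infty)$. Thus $w_\infty=\Phi(\sigma_\infty)$, that is, $\sigma_\infty\in\operatorname{Fix}\Phi\subset O$. Since $O$ is open, $\sigma(x,y)\in O$ for large $n$. This contradiction proves (4.5).

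Finally, fix $n$ for which Lemma 4.1 and (4.5) hold, and define $h:S_{\delta^+}\to L$ by
$$
h(x,y)=\begin{cases}
\phi(\mu(x,y)), & b\ge b^*,\\
\ell(\sigma(x,y)), & b^*-1/n\le b\le b^*,\\
l_0, & b\le b^*-1/n.
\end{cases}
$$
The first formula is defined by Lemma 4.1(ii), and the second by (4.5). They agree on the overlaps by (2.2), so $h$ is continuous. Since $b=1$ on $j(K)$, we have $h\circ j=\phi\circ\mu\circ j\simeq\phi$.

Extend $h$ to a neighborhood of $S_{\delta^+}$. The compact sets $S_\varepsilon$ decrease to $S_{\delta^+}$ as $\varepsilon\downarrow\delta^+$, so this neighborhood contains $S_{\varepsilon_0}$ for some $\varepsilon_0>\delta^+$. This gives (iii). ∎

**Corollary 4.1.** *Let $0\le\delta<1/2$. The identity of a compact polyhedron $K$ is realized at $(\delta,\delta^+)$ by some admissible problem if and only if $K$ has the integral homology of a point.*

*Proof.* If the identity is stably null-homotopic, the reduced homology of $K$ vanishes. Conversely, the suspension of an acyclic polyhedron is simply connected and acyclic, hence contractible. Apply Theorem 4.2. ∎

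**Remark 4.1.** (i) In the $J\times J$ blocks, one player applies $\Phi$ and the other copies. This device comes from the imitation games of McLennan and Tourky [19]. It works here because the blocks have size $1/n$ on the layer $\Pi_n$, while the barrier $b-\kappa b^2$ drops by only $O(1/n^2)$ across it.

(ii) Trilinear problems satisfy every hypothesis of [22, Theorem 3.1] except joint concavity.

(iii) We do not know whether the problems in Theorem 4.2(iii) can always be taken to be bimatrix games, nor the best value of $\varepsilon_0$.

The last two examples show that the word "stably" cannot be removed from Theorem 3.1.

**Example 4.1.** Let $\phi:\mathbb S^1\to\mathbb S^1\vee\mathbb S^1$ be the commutator of the two generators. It is not null-homotopic, but its suspension is, because $\pi_2$ is abelian. Apply Theorem 4.2 with $\delta=0$. We obtain a trilinear problem and a loop of exact solutions that cannot be contracted in $S_{\varepsilon_0}$, where $\varepsilon_0>1/4$. By Corollary 3.1(ii), the loop is null-homologous there.

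For this map, necessarily $\varepsilon_0\le1/3$. Otherwise choose $\varepsilon_1\in(1/4,1/2)$ with $\varepsilon_1^+<\varepsilon_0$. Corollary 3.1(ii), applied to $S_0\subset S_{\varepsilon_1}$ and to $S_{\varepsilon_1}\subset S_{\varepsilon_0}$, puts the loop in the second derived subgroup of $\pi_1(S_{\varepsilon_0})$. But the commutator of two free generators does not lie in the second derived subgroup of the free group.

**Example 4.2.** No fixed number of suspensions suffices in Theorem 3.1. The Whitehead square $[\iota_m,\iota_m]\in\pi_{2m-1}(\mathbb S^m)$ has null-homotopic suspension, and it is nonzero for $m\ne1,3,7$ by Adams [1]. By James [18], it is a $k$-fold suspension whenever $\mathbb S^m$ has $k$ pointwise independent tangent vector fields. By the Hurwitz–Radon construction, this holds for any given $k$ when $m=2^s-1$ and $s$ is large.

So for each $k$ there is a stably null-homotopic map of spheres whose $k$-fold suspension is not null-homotopic. Theorem 4.2 then gives a trilinear problem and $\varepsilon_0>1/4$ for which the $k$-fold suspension of the inclusion $S_0\subset S_{\varepsilon_0}$ is not null-homotopic.
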